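# The Cost of Stability Against Prior Misspecification in Bayesian Pool-based Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an efficient active learning (AL) algorithm can do nearly as well with a perturbed prior as it does with the true prior. Cuong, Ye, and Lee (2016) proved that, for Lipschitz utilities, exact algorithms have this property, while α-approximate algorithms keep nearly an α fraction of the optimum. We show that the second guarantee cannot be strengthened to the first by any efficient algorithm, even for monotone submodular utilities. With a budget of $k$ labels, every efficient algorithm with a constant approximation ratio loses a constant amount of utility under some perturbation of size $k^{-1+\tau}$, for any fixed $\tau>0$. If the loss must be proportional to the perturbation, then a constant ratio requires $n^{\Omega(k)}$ utility evaluations on a large pool of $n$ examples, and the best ratio with polynomially many evaluations is $\tilde\Theta(1/k)$. Exhaustive search matches both bounds. In contrast, the version space reduction utility admits an efficient algorithm with proportional loss and a constant ratio.

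## Introduction

A pool-based active learner chooses which examples to label, one at a time, from a fixed pool. In the Bayesian version of the problem, a prior over labelings guides these choices. The prior is rarely exactly right, so we would like a small error in it to have a small effect on the result.

Cuong, Ye, and Lee (2016) posed this question as a comparison between two runs of one algorithm, one with the true prior $p_0$ and one with a perturbed prior $p_1$. For the maximum coverage problem with a Lipschitz utility, they proved that the second run of an α-approximate algorithm earns at least $\alpha\cdot\mathrm{OPT}-O(\|p_1-p_0\|)$. The hidden constant depends on neither the pool size nor the budget.

This settles the comparison when $\alpha=1$. When $\alpha<1$, the first run may earn much more than $\alpha\cdot\mathrm{OPT}$, so the two runs may still be far apart. We call an algorithm *stable* if the second run earns at least what the first run earns, minus $O(\|p_1-p_0\|)$. Greedy algorithms can be unstable because of near ties. One might hope to repair them by randomizing their choices, smoothing the prior, or accepting a smaller constant α.

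In this paper, we show that no such repair exists. For Lipschitz, monotone, submodular utilities, the greedy algorithm is $(1-1/e)$-approximate with $nk$ utility evaluations. We prove that a stable algorithm needs $n^{\Omega(k)}$ evaluations to reach *any* constant ratio. More generally, the best exponent for ratio α is $\alpha k$ up to logarithmic factors in $1/\alpha$, and trying all sets of $\lceil\alpha k\rceil$ examples attains it. The lower bound covers randomized algorithms that can evaluate the utility at any prior and on any set. It holds in both the average and worst cases.

**Related Works:** Approximation guarantees for Bayesian AL with a correct prior were given by Golovin and Krause (2011), Cuong et al. (2013), and Cuong, Lee, and Ye (2014). The negative result of Cuong, Ye, and Lee (2016) for maximum coverage uses a discontinuous utility and one particular exact algorithm. Ours uses Lipschitz utilities and applies to all efficient algorithms. Simchowitz et al. (2021) compared runs under two priors for Thompson sampling and related methods, with bounds that grow with the horizon.

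The closest work in technique is by Dughmi and Vondrák (2011). Building on Dobzinski (2011), they showed that truthful-in-expectation mechanisms for submodular public projects lose a polynomial factor when limited to polynomially many value queries. We borrow their idea of compounding a constant loss along nested hidden sets. Hiding a set in a region where the function is exactly symmetric is the symmetry gap method (Feige, Mirrokni, and Vondrák 2011; Vondrák 2013). The mechanism design proofs use incentive constraints to pass from one hidden set to the next, and a stable algorithm need not satisfy any such constraint. Our new ingredient is a pair of uniformly close submodular functions that hide alternate members of the same nested sequence.

Work on sensitivity (McMeel and Yoshida 2020; Fleming and Yoshida 2024) and on consistency (Fu, Zhang, and Tao 2026) restricts how much the selected *set* may change. Stability restricts only its *value*. Lower bounds for erroneous oracles (Horel and Singer 2016; Hassidim and Singer 2017) use answers that are not submodular, whereas all our answers are exact.

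## Preliminaries

Let $\mathcal X$ be a pool of $n$ examples and let $\mathcal H=\{0,1\}^{\mathcal X}$. A prior is a distribution on $\mathcal H$, and $\|\cdot\|$ is the $\ell_1$ norm. A policy $\pi$ adaptively selects at most $k\le n$ examples, and $x^\pi_h$ is the set it selects under the labeling $h$. For a utility $f_p(S,h)$, define
$$f^{\rm avg}_p(\pi)=\mathbb E_{h\sim p}[f_p(x^\pi_h,h)],\qquad f^{\rm worst}_p(\pi)=\min_h f_p(x^\pi_h,h).$$

Let $\mathcal U$ be the class of utilities $f_p(S,h)=f_p(S)$ that do not depend on $h$ and satisfy two conditions:

1. Each $f_p:2^{\mathcal X}\to[0,1]$ is monotone and submodular, with $f_p(\emptyset)=0$.
2. For all $p,q,S$, we have $|f_p(S)-f_q(S)|\le\|p-q\|$.

These utilities are both adaptive submodular and pointwise submodular, so our lower bounds extend to Lipschitz utilities in those larger classes. On $\mathcal U$, both optima equal $\max_{|S|\le k}f_p(S)$, and greedy selection is $(1-1/e)$-approximate (Nemhauser, Wolsey, and Fisher 1978).

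An algorithm $A$ receives a prior $p$ in full. Before or between label queries, it may *evaluate* $f_q(S)$ for any prior $q$ and any $S\subseteq\mathcal X$. We write $Q$ for the maximum number of evaluations in a run, and other computation is free. For each outcome of its coins, $A$ defines a policy $A(p)$. All utilities of $A(p)$ are averaged over these coins.

The algorithm is *average-case α-approximate* if $f^{\rm avg}_p(A(p))\ge\alpha\max_\pi f^{\rm avg}_p(\pi)$ for all $f\in\mathcal U$ and all $p$. Its loss under perturbations of size $t$ is
$$\omega^{\rm avg}_A(t)=\sup\Big\{f^{\rm avg}_{p_0}(A(p_0))-f^{\rm avg}_{p_0}(A(p_1)) : f\in\mathcal U,\ \|p_1-p_0\|\le t\Big\}.$$
It is *average-case $C$-stable* if $\omega^{\rm avg}_A(t)\le Ct$ for all $t$. The worst-case definitions are analogous.

## Stability: Maximum Coverage Problem

Theorem 1 of Cuong, Ye, and Lee (2016), applied to $\mathcal U$, gives
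$$f^{\rm avg}_{p_0}(A(p_1))\ge\alpha\max_\pi f^{\rm avg}_{p_0}(\pi)-2(\alpha+1)\|p_1-p_0\|.$$
In particular, exact algorithms are 4-stable. We now determine the cost of replacing the first term on the right by $f^{\rm avg}_{p_0}(A(p_0))$.

### The Average Case

Our main result has two free parameters, which we set in the applications below. Its proof is in Appendix A.

**Theorem 1.** *Let $0<\delta\le1/2$ and $0<\theta<1$. Put $\epsilon=2\theta^{1-\delta}$ and $R=\lceil12\delta^{-1}\ln(1/\theta)\rceil$, and suppose $n\ge625^Rk$. If $A$ is average-case α-approximate and*
$$Q+1\le(n/k)^{\theta k/(18R)-1},\tag{1}$$
*then*
$$\omega^{\rm avg}_A(4\epsilon)\ge\frac{\alpha\delta}{90\ln(20/\alpha)}-9\epsilon.$$

The proof divides the pool into levels, each rarer and more valuable than the last. Under one prior, the algorithm cannot distinguish the levels within the pairs $\{0,1\},\{2,3\},\dots$. Under a nearby prior, the pairs are $\{1,2\},\{3,4\},\dots$. Thus, under one of the two priors, we can merge the top level into the level below without being detected. We then switch priors and merge again. Eventually almost no utility remains, so the algorithm's performance must have dropped at one of the switches.

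**Application to Efficient Algorithms:** A vanishing perturbation causes a constant loss, already on pools of size polynomial in $k$. Appendix B contains the proof.

**Corollary 1.** *Fix $\alpha,\tau\in(0,1)$. For all sufficiently large $k$ and all $n\ge k^{260/\tau}$, every average-case α-approximate algorithm with $Q\le n^{k^{\tau/4}}$ satisfies*
$$\omega^{\rm avg}_A(k^{-1+\tau})\ge\frac{\alpha\tau}{300\ln(20/\alpha)}.$$

**Application to Stable Algorithms:** Theorem 1 also bounds the number of evaluations that a stable algorithm needs (see Appendix C).

**Corollary 2.** *There are absolute constants $c_1,c_2>0$ such that the following holds. Let $C\ge1$, $\Lambda=\ln(20C/\alpha)$, and $n\ge e^{c_1\Lambda^2}k$. Every average-case α-approximate, $C$-stable algorithm satisfies*
$$Q+1\ge(n/k)^{c_2\alpha k/(C\Lambda^4)-1}.$$

For fixed α and $C$, and $n\ge k^2$, this gives $Q=n^{\Omega(k)}$. If instead $Q$ is polynomial in $n$, then taking $n=\exp(\Theta(\log^2k))$ gives
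$$\alpha/C=O(\log^4k\,/\,k).$$

### The Worst Case

The same construction applies to the worst-case utility (see Appendix D).

**Theorem 2.** *Theorem 1 and Corollary 2 hold in the worst case, with $Q+1$ replaced by $2^k(Q+1)$.*

For fixed α and $C$, and $n\ge k^2$, the bound is therefore still $Q=n^{\Omega(k)}$.

### Discussions

The following simple upper bound shows that Corollary 2 is nearly tight (see Appendix E).

**Theorem 3.** *Selecting a best set of exactly $\lceil\alpha k\rceil$ examples is α-approximate and 2-stable on $\mathcal U$ in both cases. It uses at most $n^{\lceil\alpha k\rceil}$ evaluations.*

For fixed $C\ge2$ and large pools, the two exponents agree up to a factor $O(\ln^4(20/\alpha))$ and an additive constant. In particular, selecting just the best single example is stable and has ratio $1/k$. No efficient stable algorithm improves this ratio by more than a factor $O(\log^4k)$.

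## Version Space Reduction

Our hard utilities are synthetic, and a particular utility can have enough structure to avoid the lower bound. We show this for the version space reduction
$$g_p(S,h)=1-\Pr_{h'\sim p}[h'(S)=h(S)].$$
In the next theorem, approximation and stability refer to this utility in the average case. The proof is in Appendix F.

**Theorem 4.** *The maximum Gibbs error algorithm is not $C$-stable for any $C$, even when $n=3$ and $k=2$. However, if the prior is given as a list of labelings and probabilities, there is a randomized polynomial-time algorithm that is $2/5$-approximate and 4-stable.*

The algorithm uses a linear programming relaxation of coverage. A similar contrast between coverage functions and general submodular functions is known in mechanism design (Dughmi 2011; Dughmi and Vondrák 2011).

## Conclusion

A Lipschitz utility protects an algorithm's approximation guarantee against prior misspecification. We showed that protecting the algorithm's actual performance essentially requires exhaustive search, even for submodular utilities. At a constant ratio, an efficient algorithm must have a stability constant of $\Omega(k/\log^4k)$. We leave open whether a constant near $k$ is attainable, as well as the corresponding questions for the minimum cost problem.

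## Appendix

### A. Proof of Theorem 1

If $\epsilon>\alpha/10$, the claimed bound is negative and there is nothing to prove. Assume $\epsilon\le\alpha/10$, so that $\theta\le\epsilon/2\le\alpha/20$. Set
$$\gamma=\frac\delta8,\qquad\lambda=\frac{1+\gamma}{1-\gamma},\qquad\rho=(k/n)^{1/R},\qquad\eta=\rho^{\theta k/18}.$$
These parameters satisfy
$$e^{\delta/4}\le\lambda\le\tfrac{17}{15},\qquad\rho\le\tfrac1{625},\qquad k/n\le\lambda^{-R}\le\theta^3.\tag{2}$$

**Step 1: A function of two variables.** For a nonzero $u=(u_0,u_1)\in\mathbb R_{\ge0}^2$, put $s=u_0+u_1$ and $z=(u_0-u_1)/s$. Let $\varphi(z)=z^2+1/4$ if $|z|\le1/2$, and $\varphi(z)=|z|$ otherwise. Define
$$N(u)=s\,(1+\gamma\varphi(z)),\qquad G(u)=N(u)^{1-\delta},\qquad G(0)=0.$$
Then $s\le N(u)\le(1+\gamma)s$. For $b\in\{0,1\}$, we also have
$$N(u)=(1+\gamma)(u_b+u_{1-b}/\lambda)\quad\text{whenever }u_b\ge3u_{1-b}.\tag{3}$$

**Lemma 1.** *$G$ is nondecreasing, and $G(u+w)-G(u)$ is nonincreasing in $u$ for every $w\in\mathbb R^2_{\ge0}$.*

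*Proof.* Since $\varphi$ is continuously differentiable, so is $N$ away from the origin. Where $|z|>1/2$, the function $N$ is linear with partial derivatives $1\pm\gamma$. Where $|z|<1/2$,
$$\partial_0N=1+\gamma(\tfrac14+2z-z^2),\qquad\partial_{00}N=\frac{2\gamma(1-z)^2}{s},\qquad\partial_{01}N=-\frac{2\gamma(1-z^2)}{s}.$$
Replacing $z$ by $-z$ gives $\partial_1N$ and $\partial_{11}N$. Hence $\partial_iN\ge1-\gamma$ everywhere. Off the two rays $|z|=1/2$,
$$N\,\partial_{ij}N\le\tfrac92\gamma(1+\gamma)\le0.6\,\delta\le\delta(1-\gamma)^2\le\delta\,\partial_iN\,\partial_jN.$$
It follows that
$$\partial_{ij}G=(1-\delta)N^{-1-\delta}\big(N\,\partial_{ij}N-\delta\,\partial_iN\,\partial_jN\big)\le0$$
off these rays. The gradient of $G$ is positive and continuous across the rays, so it is nonincreasing in both coordinates. This proves the lemma away from the origin, and continuity of $G$ covers the origin. ∎

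**Step 2: The set functions.** Give each $x\in\mathcal X$ an independent level $\ell(x)\in\{0,\dots,R\}$ with $\Pr[\ell(x)\ge j]=\rho^j$ for $0\le j\le R$. Let $\ell_r(x)=\min\{\ell(x),r\}$ and $w_j=\lambda^{j-R}/k$. Let $\mathbf e_0,\mathbf e_1$ be the unit vectors. For $0\le r\le R$ and $b\in\{0,1\}$, define
$$u^r(S)=\sum_{x\in S}w_{\ell_r(x)}\,\mathbf e_{\ell_r(x)\bmod2},$$
$$F^{r,b}(S)=\min\Big\{1,\ \frac{\theta|S|}{k}+G\big(\theta\mathbf e_b+u^r(S)\big)-G(\theta\mathbf e_b)\Big\}.$$
By Lemma 1, the second entry of the minimum is monotone and submodular, and it vanishes at $\emptyset$. Truncation at 1 preserves these properties.

We have $G(\theta\mathbf e_0)=G(\theta\mathbf e_1)\le\epsilon$. Thus Lemma 1 gives
$$G(u)-\epsilon\le G(\theta\mathbf e_b+u)-G(\theta\mathbf e_b)\le G(u).$$
Together with $s^{1-\delta}\le G(u)\le2s^{1-\delta}$, this yields
$$|F^{r,0}(S)-F^{r,1}(S)|\le\epsilon\quad\text{for all }S,\tag{4}$$
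$$F^{r,b}(S)\le\theta+2\lambda^{-(R-r)/2}\quad\text{if }|S|\le k,\tag{5}$$
$$F^{R,b}(S)\ge1-\epsilon\quad\text{if }S\text{ consists of }k\text{ examples of level }R.\tag{6}$$

Now fix $r\ge1$ and $b=(r-1)\bmod2$. Let $\kappa(x)$ be the largest integer $j\le\ell_r(x)$ with $j\equiv b\pmod2$, so that $\kappa(x)\ge-1$. Define the following function, which depends on the levels only through $\kappa$:
$$\bar F(S)=\min\Big\{1,\ \frac{\theta|S|}k+G\Big(\Big(\theta+\sum_{x\in S}w_{\kappa(x)}\Big)\mathbf e_b\Big)-G(\theta\mathbf e_b)\Big\}.$$

**Lemma 2.** *Condition on $\kappa$ and fix $S$. With probability at least $1-\eta$, we have $F^{r,b}(S)=F^{r-1,b}(S)=\bar F(S)$.*

*Proof.* If $|S|\ge k/\theta$, all three values equal 1. Suppose $|S|<k/\theta$.

Let $\xi_x=\ell_r(x)-\kappa(x)\in\{0,1\}$. Given $\kappa$, these variables are independent. The mean of $\xi_x$ is $\rho/(1+\rho)$ if $0\le\kappa(x)<r-1$, and it is $\rho$ if $\kappa(x)=r-1$. Examples with $\kappa(x)=-1$ have level 0. Put
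$$W=\sum_{x\in S:\,\kappa(x)\ge0}w_{\kappa(x)},\qquad Z=\sum_{x\in S:\,\kappa(x)\ge0}w_{\kappa(x)}\xi_x.$$
Then $kZ$ is a sum of independent $[0,1]$ variables with mean at most $\mu=\rho kW$. We apply the Chernoff bound $\Pr[kZ\ge t]\le(e\mu/t)^t$ with $t=k(W+\theta)/9\ge\mu$. Since $9e\rho\le\sqrt\rho$, this gives
$$\Pr[Z\ge(W+\theta)/9]\le(9e\rho)^t\le\rho^{\theta k/18}=\eta.$$

Suppose $Z<(W+\theta)/9$, and let $u=\theta\mathbf e_b+u^r(S)$. By (2), the examples with $\kappa(x)=-1$ contribute at most $|S|w_0\le\theta^2$ to $u_{1-b}$. Hence
$$u_b=\theta+W-Z\ge\tfrac89(W+\theta),\qquad u_{1-b}\le\lambda Z+\theta^2\le\tfrac15(W+\theta).$$
So (3) applies. Since $w_{j+1}/\lambda=w_j$, we have
$$u_b+u_{1-b}/\lambda=\theta+\sum_{x\in S}w_{\kappa(x)},$$
and therefore $F^{r,b}(S)=\bar F(S)$. Replacing $r$ by $r-1$ can only increase $u_b$ and decrease $u_{1-b}$, and it leaves $u_b+u_{1-b}/\lambda$ unchanged. So $F^{r-1,b}(S)=\bar F(S)$ as well. ∎

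**Step 3: The priors and the utility.** We next combine $F^{r,0}$ and $F^{r,1}$ into one utility. An algorithm given one prior must be unable to reach the other function by evaluating the utility at a different prior.

Fix $8n^2$ distinct labelings $h_{i,j}$, with $1\le i\le n^2$ and $1\le j\le8$. These exist because $n\ge625$. Independently for each $i$, and independently of the levels, draw $\sigma^0_i$ uniformly from $\{1,\dots,8\}$. With probability $1-\epsilon$ let $\sigma^1_i=\sigma^0_i$, and otherwise draw $\sigma^1_i$ afresh. Let $p^b$ be uniform on the $n^2$ labelings $h_{i,\sigma^b_i}$. The joint law of $(p^0,p^1)$ is symmetric.

Since $\epsilon\ge2\theta$ and $n\theta\ge k$, we have
$$e^{-n^2\epsilon^2/32}\le e^{-n\theta k/8}\le\eta.\tag{7}$$
Hoeffding's inequality for the number of redrawn coordinates then gives
$$\Pr\big[\|p^0-p^1\|>4\epsilon\big]\le e^{-2n^2\epsilon^2}\le\eta.\tag{8}$$

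For a prior $q$, let $d_b(q)=\|q-p^b\|$ and $\psi(q)=\max\{0,\,1-d_0(q),\,1-d_1(q)\}$. Let $\chi_b(q)$ be the number $\frac12+(d_{1-b}(q)-d_b(q))/\epsilon$, clipped to $[0,1]$. Note that $\chi_0+\chi_1=1$. Define
$$f^r_q(S)=\tfrac13\,\psi(q)\,\big[\chi_0(q)F^{r,0}(S)+\chi_1(q)F^{r,1}(S)\big].$$
The function $\psi$ is 1-Lipschitz and $\chi_0$ is $(2/\epsilon)$-Lipschitz. By (4), the bracket is 2-Lipschitz in $q$. Both $\psi$ and the bracket lie in $[0,1]$. Hence $f^r\in\mathcal U$ for every outcome of the construction.

**Lemma 3.** *Condition on $p^b$ and fix $q$. With probability at least $1-\eta$ over $p^{1-b}$,*
$$f^r_q=\tfrac13\max\{0,1-d_b(q)\}\,F^{r,b}\quad\text{for all }r.$$

*Proof.* We have
$$d_{1-b}(q)=2-2\sum_i\min\big\{q[h_{i,\sigma_i^{1-b}}],\,n^{-2}\big\}.$$
Given $p^b$, the terms of this sum are independent and lie in $[0,n^{-2}]$. Since $\sum_{i,j}q[h_{i,j}]\le1$, the sum has mean at most $(1-\epsilon)(1-d_b(q)/2)+\epsilon/8$. Thus $d_{1-b}(q)$ has mean at least $(1-\epsilon)d_b(q)+7\epsilon/4$. By Hoeffding's inequality and (7), with probability at least $1-\eta$,
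$$d_{1-b}(q)\ge(1-\epsilon)d_b(q)+3\epsilon/2.$$
Assume this holds. If $d_b(q)\ge1$, then $d_{1-b}(q)\ge1$, and both sides of the claim vanish. If $d_b(q)<1$, then $d_{1-b}(q)-d_b(q)\ge\epsilon/2$. In that case $\chi_b(q)=1$ and $\psi(q)=1-d_b(q)$. ∎

**Step 4: The chain.** Consider the following experiment. Draw the levels and the two priors, and then draw $h\sim p^b$. Run $A$ with utility $f^r$, prior $p^b$, and true labeling $h$. Finally, evaluate $f^r_{p^b}$ on the selected set and report the answer. The experiment makes at most $Q'=Q+1$ evaluations. Let $v(r,b)$ be its expected report.

*Merging a level.* Let $r\ge1$ and $b=(r-1)\bmod2$. Condition on $p^b$, $\kappa$, $h$, and the coins of $A$. Run the experiment with the reference utility
$$\bar f_q(S)=\tfrac13\max\{0,1-d_b(q)\}\,\bar F(S),$$
which also belongs to $\mathcal U$. The conditioning fixes this entire run, including the pairs $(q,S)$ that it evaluates. By Lemmas 2 and 3, both $f^r$ and $f^{r-1}$ agree with $\bar f$ on all these pairs with probability at least $1-2Q'\eta$. When they do, induction on the evaluations shows that all three runs coincide. Therefore
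$$v(r,b)\le v(r-1,b)+2Q'\eta.\tag{9}$$

*Switching the prior.* Write $\omega=\omega_A^{\rm avg}(4\epsilon)\ge0$. For any $f\in\mathcal U$ and any policy $\pi$, we have $|f^{\rm avg}_p(\pi)-f^{\rm avg}_q(\pi)|\le2\|p-q\|$. So whenever $\|p^0-p^1\|\le4\epsilon$,
$$f^{\rm avg}_{p^b}(A(p^b))\le f^{\rm avg}_{p^b}(A(p^{1-b}))+\omega\le f^{\rm avg}_{p^{1-b}}(A(p^{1-b}))+\omega+8\epsilon.$$
Taking expectations and using (8), we obtain, for all $r$ and $b$,
$$v(r,b)\le v(r,1-b)+\omega+8\epsilon+\eta.\tag{10}$$

Put $v_r=v(r,(r-1)\bmod2)$. By (1) and (2), we have $(2Q'+1)\eta\le3k/n\le\epsilon$. Hence (9) and (10) give
$$v_r\le v_{r-1}+\omega+9\epsilon\qquad(1\le r\le R).\tag{11}$$

*The two ends.* The number of examples of level $R$ is binomial with mean $n\rho^R=k$. A binomial variable with an integer mean has that mean as a median (Kaas and Buhrman 1980). So there are at least $k$ such examples with probability at least $1/2$. Since $\psi(p^b)=1$, inequality (6) and the approximation guarantee give
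$$v_R\ge\frac\alpha2\cdot\frac{1-\epsilon}3\ge\frac{3\alpha}{20}.$$

Let $T=\lceil8\delta^{-1}\ln(20/\alpha)\rceil$. Then $T\le R$ because $\theta\le\alpha/20$, and $\lambda^{-T/2}\le\alpha/20$ by (2). By (5),
$$v_{R-T}\le\frac13\Big(\frac\alpha{20}+\frac\alpha{10}\Big)=\frac\alpha{20}.$$
Summing (11) over $R-T<r\le R$ gives $T(\omega+9\epsilon)\ge\alpha/10$. Since $T\le9\delta^{-1}\ln(20/\alpha)$, the theorem follows. ∎

### B. Proof of Corollary 1

Take $\delta=\tau/3$ and $\theta=k^{-1+\delta}$. Then $\epsilon\le2k^{-1+2\delta}$, so $4\epsilon\le k^{-1+\tau}$ for large $k$. Also $R\le13\delta^{-1}\ln k$, which gives $625^Rk\le k^{260/\tau}\le n$.

We have $n/k\ge\sqrt n$ and $\theta k/R=\Omega(k^{\tau/3}/\ln k)$. Thus (1) holds for large $k$. Theorem 1 gives a loss of at least $\alpha\tau/(270\ln(20/\alpha))-9\epsilon$, and $\epsilon\to0$ as $k\to\infty$. ∎

### C. Proof of Corollary 2

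Take $\theta=10^{-6}\alpha/(C\Lambda^2)$ and $\delta=1/\ln(1/\theta)$. Then $\epsilon=2e\theta$. Since $\Lambda\ge\ln20$, we have $\ln(1/\theta)\le7\Lambda$ and $R\le600\Lambda^2$. So $c_1=4000$ ensures that $n\ge625^Rk$.

If (1) held, then Theorem 1 and $C$-stability would give
$$\frac{\alpha}{630\Lambda^2}\le(4C+9)\epsilon\le26eC\theta<\frac{\alpha}{10^4\Lambda^2},$$
a contradiction. So (1) fails, which proves the claim with $c_2=10^{-6}/10800$. ∎

### D. Proof of Theorem 2

Only the experiment in Step 4 changes. Fix the coins of $A$ and run it along each of its at most $2^k$ label sequences. Evaluate the utility on each selected set, and report the smallest answer. Every branch is realized by some $h\in\mathcal H$, so the report equals the worst-case utility of the policy.

This experiment makes at most $Q'=2^k(Q+1)$ evaluations, and (9) follows as before. Inequality (10) holds because $|f_p^{\rm worst}(\pi)-f_q^{\rm worst}(\pi)|\le\|p-q\|$. The rest of Appendices A and C is unchanged. ∎

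### E. Proof of Theorem 3

Order the elements of an optimal $k$-set greedily. Their marginal gains are nonincreasing, so the first $\lceil\alpha k\rceil$ elements carry at least an α fraction of its value. This proves the approximation ratio.

Let $S_i$ be the set selected with prior $p_i$, and let $t=\|p_1-p_0\|$. Then
$$f_{p_0}(S_1)\ge f_{p_1}(S_1)-t\ge f_{p_1}(S_0)-t\ge f_{p_0}(S_0)-2t.\qquad∎$$

### F. Proof of Theorem 4

The value $g^{\rm avg}_p(\pi)$ is one minus the sum of the squared masses of the leaves of $\pi$. Equivalently, it is the probability that two independent draws from $p$ reach different leaves. In particular, it is 2-Lipschitz in $p$.

*Instability.* With binary labels, the maximum Gibbs error algorithm selects the example with the most balanced posterior label distribution. Give the labelings $000,100,101,011,010$ the probabilities $\frac12,\frac18,\frac18,\frac18,\frac18$. Obtain $p_0$ by moving a small mass $t$ from $000$ to $100$. Obtain $p_1$ by instead moving mass $t$ from $000$ to each of $101$ and $011$.

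With $p_0$, the algorithm starts with the first example, and its leaf masses tend to $(1,1,2,4)/8$ as $t\to0$. With $p_1$, it starts with the third example, and they tend to $(1,1,1,5)/8$. The loss therefore tends to $(28-22)/64=3/32$, while $\|p_1-p_0\|\to0$.

*A stable algorithm.* Let $g(S)=\Pr_{h,h'\sim p}[h(S)\ne h'(S)]$, the expected utility of selecting the fixed set $S$. Use linear programming to compute
$$U(p)=\max_{y\ge0,\ \sum_xy_x\le k}\ \sum_{h,h'}p[h]\,p[h']\min\Big\{1,\sum_{x:\,h(x)\ne h'(x)}y_x\Big\}.$$
This value is 2-Lipschitz in $p$, and $U(p)\ge g(S)$ whenever $|S|\le k$. Splitting the pairs according to whether $S$ separates them gives the standard bound
$$U(p)\le g(S)+k\max_x\big(g(S\cup\{x\})-g(S)\big).$$
Thus $k$ greedy steps find a set $S$ with $g(S)\ge(1-1/e)U(p)\ge\frac35U(p)$.

Select this set with probability $3U(p)/(5g(S))$, and otherwise select nothing. (If $U(p)=0$, select nothing.) The expected utility under $p$ is exactly $\frac35U(p)$. Writing $t=\|p_1-p_0\|$, we obtain
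$$g^{\rm avg}_{p_0}(A(p_1))\ge\tfrac35U(p_1)-2t\ge\tfrac35U(p_0)-4t=g^{\rm avg}_{p_0}(A(p_0))-4t.$$

It remains to compare $U(p)$ with an arbitrary adaptive policy $\pi$. Follow the heavier branch of $\pi$ at each node, and let $S'$ be the set of examples on this path. At step $i$, let $a_i\le m_i$ be the masses of the two branches. Then $m_{i-1}=a_i+m_i$, where $m_0=1$. If the path has $j$ steps, then
$$g_p^{\rm avg}(\pi)\le1-m_j^2=\sum_{i=1}^j(a_i^2+2a_im_i)\le3\sum_{i=1}^ja_im_i\le\tfrac32g(S')\le\tfrac32U(p).$$
Here $g(S')\ge2\sum_ia_im_i$ because different steps separate disjoint sets of pairs. The approximation ratio is therefore at least $\frac35\cdot\frac23=\frac25$. ∎
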